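# A List Covering Lemma and the Complexity of Multiterminal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list version of the covering lemma for a Markov chain is proved. If the joint law of two variables is at most $\lambda$ times the product of its marginals, a list of $\exp(\tilde O(\lambda^2))$ quantizers for one variable contains a nearly optimal choice for every description of the other. An example shows that the exponent 2 cannot be lowered. The lemma is applied to approximating the best performance of length-$n$ codes under one bounded average distortion criterion. When the information densities between terminals are at most $nI$, time $\exp(e^{n(\alpha I+o(1))})$ suffices, with $\alpha=1$ for the Wyner-Ziv problem and $\alpha=2$ for any fixed number of at least two encoders. Under the exponential time hypothesis, both values are optimal for suitable finite alphabets.

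## 1. Introduction

In multiterminal source coding, several encoders observe correlated sources and report at limited rates to one decoder, which must meet a fidelity criterion. For memoryless sources, the case of one encoder with decoder side information was solved in [1], and an inner bound for two encoders appears in [2]. For general sources, information-spectrum methods [3] give formulas for the Wyner-Ziv problem [4] and for the multiterminal problem under maximum distortion [5]. Yang and Qiu [6] treated one average distortion criterion by means of an enhanced covering lemma. Later characterizations include [7], [8].

Yang and Qiu point out that the multiterminal formula of [5] cannot in general be computed. We ask how much better any formula could be. At blocklength $n$, the source and the distortion measure are tables of size $e^{O(n)}$, while the number of codes is doubly exponential. With one encoder and no side information, a greedy algorithm [9] finds a nearly optimal code in time polynomial in these tables; see [10] for the channel coding analogue. For networks, the closest hardness results known to us concern fine accuracy or zero error. The information bottleneck and Wyner's common information are NP-hard to approximate within an inverse-polynomial error [11], [12], and the size of deterministic constant-round protocols is NP-hard to approximate [13]. These results do not address a tolerance of $\Theta(n)$ nats in message length together with a constant tolerance in distortion.

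In this paper, we determine the worst-case cost at that accuracy, assuming the exponential time hypothesis (ETH) for the lower bounds on time. The cost is doubly exponential in the dependence between the terminals. Its exponent doubles from one encoder to two, and then stays fixed. The doubling contrasts with dense constraint satisfaction, where the number of relaxation levels used in [14] is only linear in the inverse density.

Section 2 proves a list covering lemma and states that its list size is essentially optimal, with no complexity assumption. Section 3 gives the consequences for general and for memoryless sources. Section 4 constructs the example behind all the lower bounds.

## 2. Covering Lemma

We begin with the distortion part of the lemma of Yang and Qiu. Here $\overline I$ is the spectral sup-mutual information rate [3]. All random variables take finitely many values.

**Lemma 1 (from Lemma 2 in [6]).** *Suppose that $U_n-V_n-W_n$ are Markov chains and that the functions $d_n\ge0$ are uniformly bounded. For each $\gamma>0$, some random maps $F_n$ with at most $\lceil e^{n(\overline I(\mathbf V;\mathbf W)+\gamma)}\rceil$ values satisfy*
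$$\limsup_{n\to\infty}\big(E[d_n(U_n,F_n(V_n))]-E[d_n(U_n,W_n)]\big)\le0 .$$

In applications, $F_n$ is chosen after the decoder and the descriptions of the other terminals have been fixed. We want a short list of quantizers that can be chosen beforehand.

Let $(U,V)$ have positive marginals, let $d:\mathcal U\times\mathcal V\times\mathcal Y\to[0,1]$, and let $N\ge2$ bound the sizes of the three alphabets. For a Markov chain $Z-U-V-W$, define
$$D(W,Z)\triangleq\min_\psi E[d(U,V,\psi(W,Z))].$$
The information density is $\imath(u,v)\triangleq\ln\frac{P_{UV}(u,v)}{P_U(u)P_V(v)}$. For an integer $\lambda\ge1$ and $0<\epsilon\le1/2$, put
$$\tau\triangleq\Pr\{\imath(U,V)>\ln\lambda\},\qquad \Lambda\triangleq\lceil\log_2(N\lambda/\epsilon)\rceil .$$

The letter $C$ denotes absolute constants, not always the same. Algorithms are deterministic and receive tables of rational numbers. *Every running time below omits a factor polynomial in the length of the input.*

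**Lemma 2.** *For each integer $M\ge1$, the following two lists can be constructed, with size and running time at most $\exp(C\lambda^2\Lambda^6/\epsilon^4)$.*

*(i) A list of distortion measures $\hat d:\mathcal V\times\mathcal Y^r\to[0,\lambda]$, for a suitable $r$. For every channel $P_{Z|U}$, one member satisfies*
$$-\epsilon-\tau\le\hat D(W)-D(W,Z)\le\epsilon\quad\text{for all }P_{W|V},\tag{1}$$
*where $\hat D(W)\triangleq\min_hE[\hat d(V,h(W))]$.*

*(ii) A list $\mathcal F$ of maps on $\mathcal V$, each with at most $M\lceil\ln(1/\epsilon)\rceil$ values. For every $P_{Z|U}$ and every map $\phi$ with at most $M$ values, some $F\in\mathcal F$ satisfies*
$$D(F(V),Z)\le D(\phi(V),Z)+3\epsilon+\tau .\tag{2}$$

*Proof:* Define
$$b(u,v)\triangleq e^{\imath(u,v)}1\{\imath(u,v)\le\ln\lambda\},\qquad \kappa(u,v,y)\triangleq b(u,v)d(u,v,y),$$
and extend both bilinearly to distributions $\mu$ on $\mathcal U$ and $\nu$ on $\mathcal V$. Then
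$$0\le\kappa\le b\le\lambda,\qquad b(P_U,\nu)\le1,\qquad b(\mu,P_V)\le1.\tag{3}$$
Let $\Phi(\mu,\nu)\triangleq\min_y\kappa(\mu,\nu,y)$. The joint law of $(Z,U,V,W)$ is $P_ZP_WP_{U|Z}P_{V|W}e^{\imath}$, and the truncation removes mass $\tau$. Hence
$$D(W,Z)-\tau\le\sum_{z,w}P_Z(z)P_W(w)\,\Phi(P_{U|z},P_{V|w})\le D(W,Z).\tag{4}$$

Nemirovski's inequality [15] states that the mean of $m$ independent copies of a vector $\xi\in\mathbb R^N$ has mean squared error at most $C(\ln N)E\|\xi\|_\infty^2/m$ in the maximum norm. If $\hat\nu$ is the empirical law of $m$ independent draws from $\nu$, it gives
$$E\max_y|\kappa(\mu,\hat\nu,y)-\kappa(\mu,\nu,y)|^2\le\frac{C\lambda\Lambda\, b(\mu,\nu)}{m},\tag{5}$$
because $\max_y\kappa(\mu,v,y)^2\le\lambda b(\mu,v)$. The same bound holds when $\mu$ is sampled instead.

Set $s=\lceil C_1\lambda\Lambda/\epsilon^2\rceil$ and $r=\lceil C_1\lambda\Lambda^4/\epsilon^2\rceil$, with $C_1$ a large constant. For every $r$-tuple $\hat\mu_1,\dots,\hat\mu_r$ of empirical laws of $s$ points of $\mathcal U$, put the measure
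$$\hat d(v,y_1,\dots,y_r)\triangleq\frac1r\sum_{l=1}^r\kappa(\hat\mu_l,v,y_l)$$
on the first list. There are at most $N^{rs}$ members, and
$$\hat D(W)=\sum_wP_W(w)\,\frac1r\sum_l\Phi(\hat\mu_l,P_{V|w}).$$
By (4), part (i) follows once we find, for a given $Z$, a tuple with
$$\sup_\nu\Big|\frac1r\sum_l\Phi(\hat\mu_l,\nu)-\sum_zP_Z(z)\Phi(P_{U|z},\nu)\Big|\le\epsilon.\tag{6}$$

Independently for each $l$, draw $z_l$ from $P_Z$ and let $\hat\mu_l$ be the empirical law of $s$ draws from $P_{U|z_l}$.

First, we bound the bias. By (3) and (5), for every $\nu$,
$$\Big|E\,\Phi(\hat\mu_1,\nu)-\sum_zP_Z(z)\Phi(P_{U|z},\nu)\Big|\le\sqrt{C\lambda\Lambda/s}\le\epsilon/2.$$

Second, we bound the fluctuation. Let $a(\nu)\triangleq(\Phi(\hat\mu_l,\nu))_{l\le r}$, and let $\zeta_l$ be independent uniform signs. Symmetrization gives
$$E\sup_\nu\Big|\frac1r\sum_l\big(a_l(\nu)-Ea_l(\nu)\big)\Big|\le2E\sup_\nu\Big|\frac1r\sum_l\zeta_la_l(\nu)\Big|.\tag{7}$$
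Let $B\triangleq\max_v\frac1r\sum_lb(\hat\mu_l,v)$. Each $b(\hat\mu_l,v)$ lies in $[0,\lambda]$ and has mean at most 1, so $Ee^{rB/\lambda}\le Ne^{2r/\lambda}$. Therefore $EB\le2+\lambda\Lambda/r\le3$.

Now condition on the $\hat\mu_l$, and write $\|a\|^2=\frac1r\sum_la_l^2$. We have $\|a(\nu)\|^2\le\lambda B$. By (5), for each $\nu$ and $i\ge0$ there is an empirical law $\nu_i$ of $2^i$ points with
$$\|a(\nu)-a(\nu_i)\|^2\le C\lambda\Lambda B\,2^{-i}.$$
With $i_*=\lceil\log_2r\rceil$, write
$$a(\nu)=a(\nu_0)+\sum_{i=1}^{i_*}\big(a(\nu_i)-a(\nu_{i-1})\big)+\big(a(\nu)-a(\nu_{i_*})\big).$$
For $0\le i\le i_*$, the term with index $i$ ranges over at most $N^{2^{i+1}}$ vectors, each of squared norm at most $C\lambda\Lambda B2^{-i}$. For any set of $K$ vectors, the sub-Gaussian maximal inequality gives
$$E_\zeta\max_a\Big|\frac1r\sum_l\zeta_la_l\Big|\le\max_a\|a\|\sqrt{2\ln(2K)/r}.$$
Each of these terms thus contributes at most $C\Lambda\sqrt{\lambda B/r}$. So does the last term, by the Cauchy-Schwarz inequality. Hence (7) is at most
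$$C\Lambda\ln(2r)\sqrt{\lambda/r}\le C\epsilon\,(1+\ln C_1)/\sqrt{C_1}\le\epsilon/2 .$$
Some tuple therefore satisfies (6), and (i) is proved.

For (ii), apply the greedy algorithm to each $\hat d$. For $A\subseteq\mathcal Y^r$, let $\chi(A)=E\min_{\mathbf y\in A}\hat d(V,\mathbf y)$, and let $\chi(\emptyset)=E\max_{\mathbf y}\hat d(V,\mathbf y)$. By (3), $\chi(\emptyset)\le1$. If $A^*$ is optimal among sets of size at most $M$, then
$$\chi(A)-\chi(A^*)\le\sum_{\mathbf y\in A^*}\big(\chi(A)-\chi(A\cup\{\mathbf y\})\big).$$
So adding the best letter multiplies any positive excess over $\chi(A^*)$ by at most $1-1/M$. After $M\lceil\ln(1/\epsilon)\rceil$ steps, let $F(v)$ be the best chosen letter for $v$. Then $\hat D(F(V))\le\hat D(\phi(V))+\epsilon$ for every $\phi$ with at most $M$ values. Two applications of (1) give (2). ∎

**Remark 1.** Sampling one party and letting the other respond optimally is the method used for free games in [16]. Chaining over empirical laws follows the use of Maurey's method in [17]. The exponent 2 arises because about $\lambda$ posteriors are stored, each through about $\lambda$ points.

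The next proposition, proved in Section 4, shows that both factors are needed. This remains so even if the quantizers may be polynomially larger.

**Proposition 1.** *There is an absolute constant $\delta_0>0$ with the following property. For every integer $g\ge1$ and all large $\lambda$, there exist $(U,V)$, $d$ and $M$, with $\imath\le\ln\lambda$ and $N\le\lambda^{Cg}$, for which the following holds. Suppose a list $\mathcal F$ of maps with at most $\lambda^gM$ values contains, for every function $Z$ of $U$ and every $\phi$ with at most $M$ values, a member satisfying*
$$D(F(V),Z)\le D(\phi(V),Z)+\delta_0 .$$
*Then $|\mathcal F|\ge\exp(\lambda^2/C)$.*

## 3. Multiterminal Source Coding

A *system* consists of sources $X_1,\dots,X_L$, side information $S$, and a distortion measure $d(x_1,\dots,x_L,s,y)\in[0,1]$. Encoder $j$ maps $X_j$ to one of at most $M_j$ messages. The decoder computes $y$ from the messages and $S$. Let $D^*(\mathbf M)$ be the least average distortion for $\mathbf M=(M_1,\dots,M_L)$.

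The system has *length $n$* if its alphabets are $n$-th powers of fixed finite alphabets. As in [6], the joint law and the distortion measure are otherwise arbitrary. It has *dependence at most $I$* if, for every $j$, the information density between $X_j$ and $U_j\triangleq((X_i)_{i\ne j},S)$ never exceeds $nI$. Given $\mathbf M$, a *$(\rho,\delta)$-estimate* is a number $\widetilde D$ with
$$D^*(e^{n\rho}\mathbf M)-\delta\le\widetilde D\le D^*(\mathbf M)+\delta .$$

We use ETH in the form that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [18]. The absolute constant $\delta_0>0$ is taken small enough for all our statements.

**Theorem 1.** *Fix $I>0$ and $L$. Let $\alpha=1$ for $L=1$ with side information, and let $\alpha=2$ for $L\ge2$, with or without side information. Consider systems of length $n$ and dependence at most $I$.*

*(i) For any finite alphabets and any $\rho,\delta,\gamma>0$, a code with at most $e^{n\rho}M_j$ messages at encoder $j$ and distortion at most $D^*(\mathbf M)+\delta$ can be found in time $\exp(e^{n(\alpha I+\gamma)})$. Its distortion is a $(\rho,\delta)$-estimate.*

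*(ii) Assume ETH. For every $\rho>0$ there are finite alphabets, depending on $I$ and $\rho$, on which no algorithm computes a $(\rho,\delta_0)$-estimate in time $\exp(e^{n(\alpha I-\gamma)})$ for any $\gamma>0$.*

**Remark 2.** Part (ii) applies to every finite-length formula that is accurate to first order uniformly over sources and distortion measures. Under ETH, no such formula can be evaluated in singly exponential time, whatever auxiliary variables or relaxations it uses. The alphabets must depend on $I$, since exhaustive search has exponent $\max_j\ln|\mathcal X_j|$.

*Proof of Theorem 1(i):* Let $\lambda$ be the ceiling of the largest exponentiated information density, and fix a rational $\epsilon\le\min\{1/2,\delta/(3L)\}$. Then $\lambda\le e^{nI}+1$, $\tau=0$ and $\Lambda=O(n)$. We may assume $\lceil\ln(1/\epsilon)\rceil\le e^{n\rho}$, since bounded $n$ can be handled by exhaustive search.

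Suppose $L\ge2$. Construct the list $\mathcal F_j$ of Lemma 2 for $(U,V)=(U_j,X_j)$. Starting from an optimal code, replace the encoders one at a time, taking $Z$ to consist of $S$ and the current messages of the other encoders. By (2), each step costs at most $3\epsilon$. It therefore suffices to try every element of $\mathcal F_1\times\dots\times\mathcal F_L$ with its optimal decoder.

Suppose $L=1$, and take $(U,V)=(S,X_1)$. For each empirical law $\hat\nu$ of $s$ points of $\mathcal V$, define a decoding rule by $h_{\hat\nu}(u)\in\arg\min_y\kappa(u,\hat\nu,y)$. Let $\nu$ be the posterior of $V$ given one message of an optimal code, and sample $\hat\nu$ from $\nu$. By (3) and (5),
$$E\sum_uP_U(u)\big[\kappa(u,\nu,h_{\hat\nu}(u))-\Phi(u,\nu)\big]\le2\sqrt{C\lambda\Lambda/s}\le\epsilon .$$
Hence some $M_1$ of these rules achieve distortion at most $D^*(M_1)+\epsilon$. Treat the rules as reproduction letters with distortion $\sum_uP_U(u)\kappa(u,v,h_{\hat\nu}(u))\in[0,1]$. The greedy algorithm loses a further $\epsilon$ and takes time $N^{O(s)}=\exp(O(\lambda n^2))$. ∎

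**Remark 3.** For general sources it is enough that $\overline I(\mathbf X_j;\mathbf U_j)\le I$ for all $j$. Choosing $\lambda$ of order $e^{n(I+\gamma/3)}$ makes $\tau\to0$, and part (i) holds for all large $n$.

We turn to two stationary memoryless sources with additive distortion. Here the input is the single-letter law of $(X_1,X_2)$ and a single-letter measure $d(x_1,x_2,y)\in[0,1]$. Let $D_\infty(\mathbf R)$ be the infimum of the distortion over all blocklengths at rates at most $\mathbf R=(R_1,R_2)$. We write $\mathbf R+x$ for $(R_1+x,R_2+x)$.

**Theorem 2.** *Consider pairs with $P_{X_1X_2}\le\lambda P_{X_1}P_{X_2}$ and alphabets of size at most $N$. Let $J=I(X_1;X_2)$, so that $J\le\ln\lambda$.*

*(i) A number $\widetilde D$ with $D_\infty(\mathbf R+J+\epsilon)\le\widetilde D\le D_\infty(\mathbf R)+\epsilon$ can be computed in time $\exp(C\lambda^2\Lambda^6/\epsilon^4)$.*

*(ii) Assume ETH, and fix an integer $g\ge1$ and $\gamma>0$. No algorithm computes $\widetilde D$ with*
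$$D_\infty(\mathbf R+g\ln\lambda)-\delta_0\le\widetilde D\le D_\infty(\mathbf R)+\delta_0$$
*in time $\exp(\lambda^{2-\gamma})$, even when $N\le\lambda^{Cg}$.*

The proof uses the Berger-Tung bound without binning. Let $G(\mathbf R)$ be the infimum of $E[d(X_1,X_2,h(Q,Z_1,Z_2))]$ over functions $h$ and laws
$$P_QP_{X_1X_2}P_{Z_1|X_1Q}P_{Z_2|X_2Q}\quad\text{with}\quad I(X_j;Z_j|Q)\le R_j,\ \ j=1,2.\tag{8}$$

**Lemma 3.** *For $\gamma>0$, we have $D_\infty(\mathbf R+\gamma)\le G(\mathbf R)$ and $G(\mathbf R+J)\le D_\infty(\mathbf R)$.*

*Proof:* The first inequality follows from the inner bound in [2], [5] and time sharing.

For the second, we use the embedding from direct sum theorems [19]. Let $Z_1,Z_2$ be the messages of a length-$n$ code. Choose $i$ uniformly and put $Q=(i,X_1^{<i},X_2^{>i})$. Given $Q$, the three variables $(X_{1i},X_{2i})$, $X_1^{>i}$ and $X_2^{<i}$ are independent, so the law factors as in (8). Moreover,
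$$I(X_{1i};Z_1|X_1^{<i},X_2^{>i})\le I(X_{1i};Z_1,X_2^{\le i}|X_1^{<i},X_2^{>i})=J+I(X_{1i};Z_1|X_1^{<i},X_2^n).$$
By the chain rule, the average over $i$ is at most $J+R_1$. The second encoder is treated in the reverse order of coordinates. ∎

*Proof of Theorem 2(i):* Consider each terminal, each $\hat d$ in Lemma 2(i), and each multiple $R$ of $\epsilon$ in $[0,\ln N+\epsilon]$. Compute a test channel of mutual information at most $R+\epsilon$ whose $\hat d$-distortion is at most $\epsilon$ above the optimum at rate $R$. This is an ordinary rate-distortion problem, hence a convex program solvable in time polynomial in its table and $1/\epsilon$.

Take any law as in (8). For each value of $Q$, replace first $Z_1$ and then $Z_2$ by one of these channels. By (1) and data processing, this can be done while raising each mutual information by at most $2\epsilon$ and the distortion by at most $6\epsilon$.

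Now evaluate all mutual informations to within $\epsilon$. Minimize the distortion over mixtures of listed pairs, subject to mean informations at most $R_j+J+4\epsilon$. This is a linear program, and its value satisfies
$$G(\mathbf R+J+6\epsilon)\le\widetilde D\le G(\mathbf R+J)+6\epsilon.$$
Apply Lemma 3 and rescale $\epsilon$. ∎

## 4. Lower Bounds

We encode a constraint problem with $T$ edges in a pair of sources whose exponentiated information density is only $O(\sqrt T)$. Each encoder compresses random signs at a low rate. It can use its rate almost perfectly only by aligning these signs according to a good labeling.

A *game* is a $\Delta$-regular bipartite multigraph with $T$ edges and sides $A_1,A_2$. Each edge $f$ carries a set $\mathcal C_f\subseteq\{\pm1\}^c\times\{\pm1\}^c$ that is invariant under negating either half. A labeling $\pi$ of the vertices *satisfies* $f=(a_1,a_2)$ if $(\pi(a_1),\pi(a_2))\in\mathcal C_f$. We also allow labels with zero entries; these satisfy no edge.

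Dinur's PCP theorem [20] reduces a formula with $m$ clauses, in polynomial time, to $m(\ln m)^{O(1)}$ binary constraints over a constant alphabet on a regular graph of constant degree. If the formula is satisfiable, so are the constraints. Otherwise every assignment violates a constant fraction of them.

To obtain a game, take the bipartite double cover and add an equality constraint between the two copies of each variable. Encode labels as sign vectors with first entry $+1$, and close each constraint under the two negations. Thus there are absolute constants $c,\Delta,\eta$ for which the following holds.

> **(H)** Under ETH, no algorithm with running time $\exp(O(T^{1-\gamma}))$, $\gamma>0$, distinguishes satisfiable games from games in which every labeling violates at least a fraction $\eta$ of the edges.

Given $c,\Delta,\eta\in(0,1]$-valued soundness and an integer $g\ge1$, fix a rational $\theta$ with $0<\theta\le(\eta/(40c))^2$. Put
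$$k=\lceil8g/\theta^3\rceil\lceil\log_2T\rceil,\qquad D_0=\frac{1-\theta}2,$$
$$R_-=k\Big(\frac{\theta^2}2+\frac{\theta^3}4\Big),\qquad R_+=k\Big(\frac{\theta^2}2+\frac{\theta^3}2\Big).$$
Let $M$ be an integer in $[e^{R_-},4e^{R_-}]$. We assume throughout that $T$ is large. Then
$$R_+-R_-\ge2g\ln T,\qquad T^gM\le e^{R_+}.\tag{9}$$

On any finite set $\Omega$ one can construct a regular multigraph, of degree depending only on $\theta$, whose walk matrix has all nontrivial eigenvalues in $[-\theta,\theta]$. It suffices to add loops to an explicit expander [20, Lemma 2.1] and take a power. The *walk source* on $\Omega$ is $X=(\omega^k,\sigma^k)$, where $\omega^k$ is a stationary walk and $\sigma^k$ is an independent string of uniform signs.

For any $Z$ jointly distributed with $X$, define
$$\ell_t(z,\omega)\triangleq|\Omega|\Pr\{\omega_t=\omega|Z=z\},\qquad m_t(z,\omega)\triangleq E[\sigma_t|Z=z,\omega_t=\omega],$$
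with $m_t=0$ where $\ell_t=0$.

**Lemma 4.** *Let $t$ and $\omega$ be uniform and let $z\sim P_Z$, all independent. Then*
$$E[\ell_tm_t^2]\le\frac{2I(X;Z)}k,\qquad E|\ell_t-1|\le\frac{2I(X;Z)}{k\theta}+6\theta .$$

*Proof:* We have
$$\frac k2E[\ell_tm_t^2]\overset{(a)}\le\sum_tI(\sigma_t;Z,\omega_t)\overset{(b)}\le I(\sigma^k;Z|\omega^k)\le I(X;Z),$$
where (a) is Pinsker's inequality, and (b) holds because the signs are independent of each other and of the walk.

The second bound uses a standard expander estimate (cf. [21]). The walk matrix can be written as $K=(1-\theta)\Pi+\theta K'$, where $\Pi$ is the averaging operator and $\|K'\|\le1$. For positive functions $u_t$ on $\Omega$, let $v_t=(1-\theta)Eu_t+\theta\max u_t$. By Cauchy-Schwarz, the operator $\sqrt{u_t}\,K\sqrt{u_{t+1}}$ has norm at most $\sqrt{v_tv_{t+1}}$. Since also $Eu_t\le v_t$, we obtain $E\prod_tu_t(\omega_t)\le\prod_tv_t$.

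For sets $\Omega_t\subseteq\Omega$ of densities $p_t$, this gives
$$\ln E\exp\Big(\theta\sum_t1\{\omega_t\in\Omega_t\}\Big)\le\sum_t(e^\theta-1)(p_t+\theta)\le\theta\sum_tp_t+3k\theta^2 .$$
Fix $z$ and take $\Omega_t=\{\omega:\ell_t(z,\omega)>1\}$. The variational formula for divergence yields
$$\frac\theta2\sum_tE_\omega|\ell_t(z,\omega)-1|\le D_{\rm KL}(P_{\omega^k|z}\|P_{\omega^k})+3k\theta^2 .$$
Averaging over $z$ completes the proof. ∎

Next, we construct two systems from a game. Both use independent uniform hidden variables: an edge $f=(a_1,a_2)$, a time $t\le k$, a side $j\in\{1,2\}$ and a position $p\le c$. Both also use a partition of the vertices into *classes*. The walk source of a class $A$ is the one on $A\times\{1,\dots,c\}$.

*The one-encoder system.* All vertices form one class. The encoder sees its walk source conditioned on $\omega_t=(a_j,p)$. The side information is $S=f$.

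*The two-encoder system.* We choose classes so that the classes of the ends of an edge determine those ends, as in a harmonious coloring [22]. A graph of maximum degree less than $r$ can be partitioned in polynomial time into $r$ independent sets whose sizes differ by at most one [23]. Apply this twice.

1. Split $A_1$ into $r_1=\lceil\sqrt T\rceil$ classes, separating vertices with a common neighbor. The conflict degree is less than $\Delta^2\le r_1$, and each class has at most $r_1$ vertices.
2. Split $A_2$ into $\Delta^2r_1$ classes, separating vertices adjacent to a common class. The conflict degree is less than $\Delta^2r_1$.

If two edges join the same pair of classes, step 2 forces their ends in $A_2$ to agree. Step 1 then does the same in $A_1$. Each class holds at least a fraction $1/(2\Delta^2r_1)$ of its side.

Let $X_j$ be the walk source of the class of $a_j$, conditioned on $\omega_t=(a_j,p)$. Let $X_{3-j}$ be an independent, *unconditioned* walk source of the class of $a_{3-j}$. There is no side information.

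*The distortion.* In both systems, a reproduction is $y=(y_1,\dots,y_k)$ with $y_t\in\{\pm1\}^{2c}$, whose entries are indexed by $(j,p)$. Define the gain
$$\Gamma(y)\triangleq\sigma_t\,y_t(j,p)\,1\{y_t\in\mathcal C_f\},$$
where $\sigma_t$ is taken from the conditioned source. Let $d$ be the conditional expectation of $(1-\Gamma(y))/2$ given the sources and side information. Every code then has distortion $(1-E\Gamma)/2$.

All alphabets have size at most $T^{O(g)}$, and the tables can be computed in time $T^{O(g)}$. By regularity, each source is an unconditioned walk source given its class, and in the two-encoder system its law does not depend on $j$. In that system,
$$\Pr\{X_2=x_2|X_1=x_1,j=1\}\le\Pr\{X_2=x_2|\text{class of }x_2\}\le2\Delta^2r_1P_{X_2}(x_2),$$
and symmetrically for $j=2$. In the one-encoder system, $S$ is uniform on $T$ values. The information density is therefore at most $\ln\lambda_T$, where
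$$\lambda_T=T\ \ \text{(one encoder)},\qquad\lambda_T=2\Delta^2\lceil\sqrt T\rceil\ \ \text{(two encoders)}.\tag{10}$$

Finally, consider test channels that factor as in (8), or a single such channel in the one-encoder system. They *induce a random labeling* as follows. Draw $Q$ and $t$. Independently for each class, draw $z$ from the law of the channel output given $Q$ and that class. Give each vertex $a$ of the class the label
$$\big(\operatorname{sgn}m_t(z,(a,p))\big)_{p\le c},$$
where $m_t$ is computed given $Q$ and the class.

**Lemma 5.** *Both systems have the following properties.*

*(i) If the game is satisfiable, some code with at most $e^{R_-}$ messages per encoder has distortion at most $D_0$.*

*(ii) Suppose every encoder's test channel has mutual information at most $R_+$ given $Q$. Let $q$ be the expected fraction of edges violated by the induced labeling. Then every decoder has distortion at least*
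$$D_0+\frac\theta{8c}\Big(q-\frac\eta2\Big).$$

*Proof:* (i) The rate-distortion function of a uniform bit at Hamming distortion $D_0$ is
$$\sum_{i\ge1}\frac{\theta^{2i}}{2i(2i-1)}\le\frac{\theta^2}2+\frac{\theta^4}4<\frac{\theta^2}2+\frac{\theta^3}8 .$$
So for large $k$ there is a map $\beta:\{\pm1\}^k\to\{\pm1\}^k$ with at most $e^{k(\theta^2/2+\theta^3/8)}$ values such that $\frac1k\sum_tE[\zeta_t\beta_t(\zeta)]\ge\theta$ for uniform $\zeta$.

Let $\pi$ satisfy the game, and write $\pi(a,p)$ for entry $p$ of $\pi(a)$. Each encoder forms $\zeta_t=\sigma_t\pi(\omega_t)$ for $t\le k$. This string is uniform and independent of the walk and the hidden variables. The encoder sends its class and $\beta(\zeta)$. Since $\ln T\le k\theta^3/8$, it uses at most $e^{R_-}$ messages.

The decoder knows $a_1$ and $a_2$, either from $S$ or from the two classes. It outputs
$$y_t=\big(\beta^{(1)}_t\pi(a_1),\ \beta^{(2)}_t\pi(a_2)\big)\in\mathcal C_f ,$$
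where $\beta^{(1)},\beta^{(2)}$ are the received strings, taken equal when there is one encoder. The gain is $\zeta_t\beta_t(\zeta)$ for the conditioned source, so $E\Gamma\ge\theta$.

(ii) Let $\tilde E$ refer to the following experiment. Draw $Q$, $t$ and the outputs of all classes as in the induced labeling. Draw $f$ independently, and give the decoder the outputs of the classes of its ends.

Condition on $(Q,f,t,j,p)$. The true law of the channel outputs has density $\ell_t(z,(a_j,p))$ with respect to their law in this experiment, where $z$ is the output of the class of $a_j$. Given also the outputs, $\sigma_t$ has mean $m_t(z,(a_j,p))$.

Regard $\ell$ and $m$ as vectors indexed by $(j,p)$, and let inner products and norms average over the $2c$ entries. With $\bar y=y_t1\{y_t\in\mathcal C_f\}$, we obtain
$$E\Gamma=\tilde E\langle\bar y,\ell m\rangle .$$
Put $H=\sqrt\ell\,m$. The class is a function of the source, so conditioning on it does not increase the mutual information. Averaging Lemma 4 over $Q$, sides and classes, and using $(\sqrt\ell-1)^2\le|\ell-1|$ and $R_+\le k\theta^2$, gives
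$$\tilde E\|H\|^2\le\theta^2(1+\theta),\qquad\tilde E\|\sqrt\ell-1\|^2\le8\theta .\tag{11}$$

The vector $\operatorname{sgn}H$ is the pair of induced labels on $f$. If it lies outside $\mathcal C_f$, then some entry of $\bar yH$ is nonpositive. Dropping that entry gives
$$\langle\bar y,H\rangle\le\sqrt{1-1/(2c)}\,\|H\|.$$
This event has probability $q$, and $\langle\bar y,H\rangle\le\|H\|$ always holds. Consequently,
$$\begin{aligned}
E\Gamma&=\tilde E\langle\bar y,H\rangle+\tilde E\langle\bar y,(\sqrt\ell-1)H\rangle\\
&\overset{(a)}\le\theta\sqrt{(1+\theta)\Big(1-\frac q{2c}\Big)}+4\theta^{3/2}\\
&\overset{(b)}\le\theta\Big(1-\frac q{4c}+5\sqrt\theta\Big)\le\theta\Big(1-\frac q{4c}+\frac\eta{8c}\Big),
\end{aligned}$$
where (a) follows from (11) and Cauchy-Schwarz, and (b) from $\sqrt{xx'}\le(x+x')/2$. This proves (ii). ∎

*Proof of Proposition 1:* Use the two-encoder system for a perfect matching with $T$ edges, with $c=2$, $\eta=1/8$ and $\mathcal C_f=\{(x,x'):x'=\pm x\}$. Take $T=\lfloor\lambda/2\rfloor^2$, so that $\lambda_T\le\lambda\le T$. Let $(U,V)=(X_2,X_1)$ and $\delta_0\le\theta\eta/(16c)$.

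For $\xi\in\{\pm1\}^T$, label both ends of each edge $f$ by $(1,\xi_f)$. Let $\phi_1^\xi,\phi_2^\xi$ be the encoders constructed in Lemma 5(i), and put $Z^\xi=\phi_2^\xi(U)$. Since $D(\phi^\xi_1(V),Z^\xi)\le D_0$, the list contains some $F$ with $D(F(V),Z^\xi)\le D_0+\delta_0$. By (9) and Lemma 5(ii), the labeling induced by $(F,\phi_2^\xi)$ has $q\le1/8$.

For $\phi_2^\xi$ we have $m_t(z,(a,p))=\pi(a,p)E[\zeta_t|z]$. Hence the induced label at the end of $f$ in $A_2$ is $\pm(1,\xi_f)$ or zero. Let $x_f\in[-1,1]$ be the expected product of the two entries of the induced label at its end in $A_1$. The vector $x$ depends only on $F$, and $q\le1/8$ implies
$$\sum_f\xi_fx_f\ge3T/4 .$$
By Hoeffding's inequality, a given $F$ satisfies this for at most a fraction $e^{-9T/32}$ of all $\xi$. Therefore $|\mathcal F|\ge e^{9T/32}\ge\exp(\lambda^2/C)$. ∎

*Proof of Theorem 1(ii):* Further encoders and unused side information can be taken constant, so the two systems above suffice. Use the constants in (H), and let $\delta_0\le\theta\eta/(48c)$ and $g=\lceil2\rho/I\rceil+1$. Let every entry of $\mathbf M$ equal $M$. By Lemma 5 and (9), the two cases of (H) give, respectively,
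$$D^*(\mathbf M)\le D_0\qquad\text{and}\qquad D^*(T^g\mathbf M)\ge D_0+3\delta_0 .\tag{12}$$

We may assume $\gamma<\alpha I$. Choose a rational $I'\in[I/2,I]$ with $\alpha I'>\alpha I-\gamma$. Choose an integer $n\ge(\ln\lambda_T)/I'$ that exceeds this bound by at most 2. By (10), $e^{n\alpha I'}=\Theta(T)$ and $T\le e^{n\alpha I}$. Also $e^{n\rho}\le T^g$ for large $T$.

The alphabets have size $T^{O(g)}$, so they embed in $n$-th powers of an alphabet depending only on $I$ and $\rho$. Give unused source words probability zero, and let unused reproduction words duplicate an existing one. The result is a system of length $n$ and dependence at most $I$, with tables of size polynomial in $T$.

A $(\rho,\delta_0)$-estimate distinguishes the two cases in (12). The supposed algorithm would do so in time
$$\exp\big(O(T^{(\alpha I-\gamma)/(\alpha I')})\big),$$
which contradicts (H). ∎

*Proof of Theorem 2(ii):* Use the two-encoder system as a single letter, with $\lambda=\lambda_T\le T$ and $\mathbf R=(R_-,R_-)$. If the game is satisfiable, Lemma 5(i) gives $D_\infty(\mathbf R)\le D_0$.

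In the other case of (H), we have $R_-+g\ln\lambda+J\le R_+$ by (9). Lemmas 3 and 5(ii) then give
$$D_\infty(\mathbf R+g\ln\lambda)\ge G(R_+,R_+)\ge D_0+3\delta_0 .$$
Since $\lambda^{2-\gamma}=O(T^{1-\gamma/2})$, the supposed algorithm contradicts (H). ∎
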